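# Pure Privacy Guarantees for Neural Network queries from local Lipschitz constants, with no loss in ε

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of cloud inference often send the server a neural encoding of their data. The posthoc privacy framework protects this encoding by testing a proposed bound on the local Lipschitz constant and then adding Laplace noise calibrated to ε. Its guarantee is $(2\epsilon,\delta/2,R)$-semantic neighborhood privacy. In this work we improve the guarantee to $(\epsilon,0,R)$ at the same noise scale, using a single Lipschitz computation. For a network from $\mathbb R^d$ to $\mathbb R^k$, our mechanism releases the intended noisy encoding with probability $1-\beta$ whenever the proposal holds within radius $O((R/\epsilon)(d+k+\log(1/\beta)))$ of the input. This radius is optimal for $k=O(d)$. We then remove all assumptions on the output. Any randomized encoder on any subset of a $d$-dimensional normed space can be made purely private, with no loss in ε, while changing it by at most β wherever it is already private within radius $O((R/\epsilon)(d+d\log(1/\beta)/\log(d+1)))$. For metric privacy we prove a matching lower bound.

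## 1. Introduction

A user who queries a remote machine learning model must disclose something about a sensitive input. One way to limit the disclosure is to pass the input through a trained *obfuscator* network. The global Lipschitz constant of such a network can be far larger than its Lipschitz constant near typical data, so noise calibrated to the global constant can destroy utility. The posthoc privacy framework (Anonymous; see also Singh et al., 2023) uses the local constant instead, through a version of Propose-Test-Release (PTR) (Dwork & Lei, 2009). Its main theorem states that the resulting mechanism $\mathcal M_1$ is $(2\epsilon,\delta/2,R)$-semantic neighborhood private. Relative to the Laplace mechanism for a globally Lipschitz network, locality therefore doubles ε and introduces an additive term.

Known methods can remove the additive term, but they spend privacy budget to do so. The extension theorem of Borgs et al. (2018) doubles ε. Purification (Lin et al., 2025) adds a positive amount to ε and needs a bounded output set. The recent extension lemma of Chen et al. (2026) also adds a positive amount, and needs a single distribution that dominates the output distributions. We show that both costs can be removed together, for unbounded and even arbitrary outputs. The resource we use is the dimension of the *input*, which the posthoc framework already keeps small.

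Our scope is the release mechanism. The embedding, the obfuscator and the threat model are unchanged, and we assume nothing about how the networks were trained.

In Sec 2 we recall the privacy definition and define the margin by which we measure utility. Sec 3 constructs two mechanisms, and Sec 4 shows that their margins are optimal. Related work is in Sec A and all proofs are in Sec B. Our contributions are:

- We improve $(2\epsilon,\delta/2,R)$ to $(\epsilon,0,R)$ with an explicit mechanism that never abstains and needs no binary search (Theorem 3.4).
- We obtain the same guarantee for arbitrary randomized encoders, with a margin independent of the output space (Theorem 3.7).
- We prove matching lower bounds. In particular, the term $d\log(1/\beta)/\log(d+1)$ in the general result is necessary (Theorem 4.2).

## 2. Privacy Definition

We identify a data instance with its embedding, so the domain $\mathcal X$ is a subset of $\mathbb R^d$ with a norm $\|\cdot\|$. A mechanism $\mathcal M$ is **$(\epsilon,\delta,R)$-semantic neighborhood private** if, for all measurable $S$ and all $x,x'\in\mathcal X$ with $\|x-x'\|\le R$,
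$$\mathbb P(\mathcal M(x)\in S)\le e^{\epsilon}\,\mathbb P(\mathcal M(x')\in S)+\delta .\tag{1}$$
Our mechanisms satisfy the stronger $d_{\mathcal X}$-privacy condition of Chatzikokolakis et al. (2013), which we call **metric privacy**:
$$\mathbb P(\mathcal M(x)\in S)\le e^{\epsilon\|x-x'\|/R}\,\mathbb P(\mathcal M(x')\in S)\qquad\text{for all }x,x'\in\mathcal X.\tag{2}$$
Eq 2 implies Eq 1 with $\delta=0$.

### 2.1. Utility as stability in a semantic neighborhood

Let $f$ be the obfuscator and $\Delta>0$ the proposed bound on its local Lipschitz constant. The Laplace scale for budget ε and radius $R$ is $R\Delta/\epsilon$. (The scale written in $\mathcal M_1$ is $\Delta/\epsilon$, which is at least this large for the values $R\le1$ used there.)

**From now on, input distances are measured in units of $R/\epsilon$ and outputs in units of $R\Delta/\epsilon$.** The factor in Eq 2 becomes $e^{\|x-x'\|}$, the proposal becomes 1, and the noise has scale 1.

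Let $\mathcal N(x,r)=\{x'\in\mathcal X:\|x-x'\|\le r\}$, and let $\mathcal L(f,\mathcal N)$ be the Lipschitz constant of $f$ on $\mathcal N$. A *randomized encoder* is any family $P=(P_x)_{x\in\mathcal X}$ of distributions on a common measurable space. The **stable radii** of $f$ and $P$ are
$$\rho_f(x)=\sup\{r\ge0:\mathcal L(f,\mathcal N(x,r))\le1\},$$
$$\rho_P(x)=\sup\{r\ge0:P\text{ satisfies Eq 2 on }\mathcal N(x,r)\}.$$
If $P_x$ is the law of $f(x)$ plus Laplace noise, then $\rho_P\ge\rho_f$.

A mechanism has **margin $m$ at error β** if its output law is within total variation distance β of $P_x$ at every $x$ with stable radius at least $m$. A smaller margin means that more inputs are served accurately. Privacy must hold at all inputs, stable or not.

## 3. Formally verifying pure Privacy

**Setup:** We first take $\mathcal X=\mathbb R^d$ and any Borel map $f:\mathbb R^d\to\mathbb R^k$, with arbitrary norms on both spaces. The noise $Z$ has density $Ce^{-\|z\|}$. For the $\ell_1$ norm, its coordinates are independent Laplace variables. As in the posthoc framework, we rely on the low sensitivity of the stable radius.

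**Lemma 3.1.** *Each of $\rho_f$ and $\rho_P$ is either infinite everywhere, or finite and 1-Lipschitz. Proof in Sec B.*

**Testing with the release noise:** An independent test multiplies the Laplace density by an acceptance probability, so the two privacy losses add. We instead let the noise $Z$ determine the radius that is tested. This caps the Laplace density, and the two losses combine by a maximum.

Let $F$ be the distribution function of $\mathrm{Gamma}(k+1,1)$, and put
$$t_0=(d+k+4)\ln4,\qquad H(t)=d+1+t_0-t+2\ln\frac{F(t_0)}{F(t)}\quad(0<t\le t_0).\tag{3}$$
The function $H$ decreases from $\infty$ to $d+1$, and $H'\le-1$.

> **Algorithm 1: mechanism $\mathcal M_2$ on input $x$**
>
> 1. Independently draw $Z$, $T\sim\mathrm{Exp}(1)$ and $V\sim\mathrm{Unif}[0,1]$. Set $\Gamma=\|Z\|+T$.
> 2. Set $\Theta=H(\Gamma)$ if $\Gamma\le t_0$, and $\Theta=d+V$ otherwise.
> 3. If $\mathcal L(f,\mathcal N(x,\Theta))\le1$, return $f(x)+Z$.
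> 4. Otherwise return $f(x+U)+2Z'$. Here $U$ has density proportional to $e^{-\|u\|/2}$ on $\mathbb R^d$, $Z'$ is a copy of $Z$, and both are drawn independently of everything else.

The server receives the returned vector and is not told which step produced it. Define
$$\chi(x)=\min\{1,(\rho_f(x)-d)_+\},\qquad t(x)=H^{-1}(\max\{\rho_f(x),d+1\}).$$

**Lemma 3.2.** *If $\rho_f$ is finite, the outputs of Step 3 have sub-probability density*
$$\alpha_x(y)=\chi(x)\,C e^{-\max\{\|y-f(x)\|,\;t(x)\}},$$
*with total mass $A(x)=\chi(x)(1-F(t(x)))$. Proof in Sec B.*

**Removing the additive term:** The factor χ reaches zero, which by itself violates pure privacy. The fallback in Step 4 hides this. It uses only half of the budget, and it dominates $\alpha_x$ wherever χ varies.

**Lemma 3.3.** *The density $g_x$ of $f(x+U)+2Z'$ is positive and satisfies $g_x\le e^{\|x-x'\|/2}g_{x'}$ for all $x,x'$. If $\rho_f(x)\ge d$, then $Ce^{-\max\{\|y-f(x)\|,t_0\}}\le g_x(y)/8$ for all $y$. Proof in Sec B.*

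**Theorem 3.4.** *For every $f$, mechanism $\mathcal M_2$ is metrically private, and hence $(\epsilon,0,R)$-semantic neighborhood private. For every $\beta\in(0,1)$, it returns $f(x)+Z$ with probability at least $1-\beta$ whenever*
$$\rho_f(x)\ \ge\ d+1+(d+k+4)\ln4+2\ln(1/\beta).\tag{4}$$
*Proof in Sec B.*

**Arbitrary encoders:** Now let $\mathcal X$ be any nonempty subset of $\mathbb R^d$ and $P$ any randomized encoder. The output may be high dimensional or discrete, and the noise need not be additive. We first construct a reference mechanism that moves with the input.

**Lemma 3.5.** *There are distributions $(G_x)_{x\in\mathcal X}$ such that $G_x\le e^{\|x-x'\|/2}G_{x'}$ for all $x,x'$, and $P_x\le e^{4d}G_x$ whenever $\rho_P(x)\ge d$. Proof in Sec B.*

If $\rho_P\equiv\infty$, then $P$ is already private and we set $\mathcal M_3=P$. Otherwise we clip $P_x$ to a band around a random multiple of $G_x$. The band is wide at stable inputs and closes completely when $\rho_P(x)=0$.

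In this construction $p_x,g_x$ denote densities of $P_x,G_x$ with respect to any common dominating measure. The formulas below are homogeneous, so that choice does not matter. Put
$$\lambda=\frac{\ln(d+1)}{24d},\qquad K=e^{4\lambda d},\qquad s(x)=\frac{\rho_P(x)}4,\qquad a(x)=e^{-\lambda s(x)}.$$
Let $l_x=e^{-s(x)}g_x$ and $c_x=e^{s(x)}g_x$. Let $\xi\in[0,1]$ be random with $\mathbb P(\xi\le u)=u^\lambda$. Mechanism $\mathcal M_3$ has density
$$q_x(y)=\mathbb E_\xi\,\operatorname{median}\{\xi l_x(y),\,p_x(y),\,\xi c_x(y)\}\tag{5}$$
on the output space of $P$, and returns a new symbol ⊥ with the remaining probability $b(x)=1-\int q_x$.

**Lemma 3.6.** *We have $a(x)/2\le b(x)\le Ka(x)$, so $\mathcal M_3$ is well defined. Its output law is within total variation distance $Ka(x)$ of $P_x$. Proof in Sec B.*

Taking a median preserves likelihood ratio bounds, so the main task is to show that $b(x)$ obeys them too. The law of ξ is chosen for this purpose.

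**Theorem 3.7.** *For every $\mathcal X$ and $P$, mechanism $\mathcal M_3$ is metrically private, and hence $(\epsilon,0,R)$-semantic neighborhood private. At every error $\beta\in(0,1)$ it has margin*
$$16d+\frac{96\,d\ln(1/\beta)}{\ln(d+1)}.\tag{6}$$
*Proof in Sec B.*

In particular, margin $O(d)$ suffices for error inverse polynomial in $d$, whatever the output space.

## 4. Privacy-Utility Trade-off

**Comparison at equal budget:** To spend ε in total, $\mathcal M_1$ must run with parameter $\epsilon/2$. Its test statistic is half of the stable radius. The Laplace tail formula then gives the first row of Table 1, for $\beta<1/2$.

| | Guarantee | Noise scale | Margin at error β |
|---|---|---|---|
| $\mathcal M_1$ | $(\epsilon,\delta/2,R)$ | 2 | at least $4\ln\frac1{2\beta\delta}$ |
| $\mathcal M_2$ | $(\epsilon,0,R)$ | 1 | at most $2.4d+1.4k+7+2\ln\frac1\beta$ |
| $\mathcal M_3$ | $(\epsilon,0,R)$ | 1 | Eq 6, for every $k$ |

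*Table 1.* Guarantees for Laplace noise, in the units of Sec 2.1.

For example, let $d=8$, the embedding dimension of the posthoc MNIST experiments, and let $k=8$ and $\beta=0.05$. Eq 4 gives a margin of about 42.7. Mechanism $\mathcal M_1$ needs about 21.2 when its additive term is $0.025$, and about 61.7 when it is $10^{-6}$. For additive terms of $10^{-4}$ or less, $\mathcal M_2$ is better in all three columns.

**Computational tractability:** Mechanism $\mathcal M_2$ evaluates $f$ once and computes one local Lipschitz constant. For ReLU networks, the mixed-integer program of Jordan & Dimakis (2020) can be used, as in $\mathcal M_1$.

**Can the margins be reduced?** We use the $\ell_\infty$ input norm, as the posthoc experiments do. A standard packing argument (Hardt & Talwar, 2010) gives the first bound.

**Theorem 4.1.** *For all $d\ge1$, $m>0$ and $0<\beta\le1/4$, there is a ReLU network $f:\mathbb R^d\to\mathbb R$ with one hidden layer and the following property. If an $(\epsilon,0,R)$-semantic neighborhood private mechanism has margin $m$ at error β for $f(x)+Z$, then*
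$$2m+\epsilon\ge\ln\frac{2^d-1}{4\beta}.$$
*Proof in Sec B.*

Thus, for $\epsilon\le1$ and $\beta\le1/100$, Eq 4 is optimal up to a constant factor when $k=O(d)$. The general margin in Eq 6 can be much larger than this packing bound. The next theorem shows that the excess is necessary.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For all $d\ge1$ and $0<\beta\le1/100$, there are $\mathcal X\subseteq(\mathbb R^d,\ell_\infty)$ and a randomized encoder $P$ for which no metrically private mechanism has margin*
$$c\Big(d+\frac{d\ln(1/\beta)}{\ln(d+1)}\Big)$$
*at error β. Proof in Sec B.*

Both lower bounds allow the mechanism to know the entire encoder and to use unlimited computation.

## 5. Conclusion

A local Lipschitz bound supports the same pure guarantee, at the same noise scale, as a global one, provided it holds on a large enough neighborhood. We determined the required radius up to constant factors in two settings: networks whose output dimension is at most proportional to their input dimension, and arbitrary randomized encoders under metric privacy.

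## References

Andrés, M. E., Bordenabe, N. E., Chatzikokolakis, K., and Palamidessi, C. Geo-indistinguishability: Differential privacy for location-based systems. *CCS*, 2013.

Anonymous. Formal privacy guarantees for neural network queries by estimating local Lipschitz constant. Manuscript.

Borgs, C., Chayes, J., Smith, A., and Zadik, I. Private algorithms can always be extended. arXiv:1810.12518, 2018.

Chatzikokolakis, K., Andrés, M. E., Bordenabe, N. E., and Palamidessi, C. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

Chen, H., Sridharan, D. N., and Steurer, D. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

Chen, J. and Rubin, H. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statistics & Probability Letters*, 1986.

Dwork, C. and Lei, J. Differential privacy and robust statistics. *STOC*, 2009.

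Gu, J. and Cai, T. T. Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.

Hardt, M. and Talwar, K. On the geometry of differential privacy. *STOC*, 2010.

Husain, H., Balle, B., Cranko, Z., and Nock, R. Local differential privacy for sampling. *AISTATS*, 2020.

Jordan, M. and Dimakis, A. G. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020.

Liang, Y. and Yi, K. Smooth sensitivity for geo-privacy. *CCS*, 2024.

Lin, Y., Wang, E., Ma, Y.-A., and Wang, Y.-X. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

Liu, R. and Qiu, C. A graph-based framework for extending metric differential privacy mechanisms. arXiv:2609.14125, 2026.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

Nissim, K., Raskhodnikova, S., and Smith, A. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

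Park, H.-Y., Asoodeh, S., and Lee, S.-H. Exactly minimax-optimal locally differentially private sampling. *NeurIPS*, 2024.

Redberg, R., Zhu, Y., and Wang, Y.-X. Generalized PTR: User-friendly recipes for data-adaptive algorithms with differential privacy. *AISTATS*, 2023.

Singh, A., Vepakomma, P., Sharma, V., and Raskar, R. Posthoc privacy guarantees for collaborative inference with modified Propose-Test-Release. *NeurIPS*, 2023.

Tian, F. and Tandon, R. Inference privacy: Properties and mechanisms. arXiv:2411.18746, 2024.

## A. Related Work

**Propose-Test-Release** is due to Dwork & Lei (2009). Redberg et al. (2023) extend it to data-dependent privacy losses, with a separate budget for the test. Gu & Cai (2026) maximize the release probability for discrete selectors. Testing the radius on which a Lipschitz bound holds is the idea of the posthoc framework, and Lemma 3.1 is a form of its sensitivity lemma.

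**Extension and purification** are the closest routes to pure privacy. Chen et al. (2026, Lemma 5.1) start with a mechanism that is $\epsilon_0$-private on certified neighbors and dominated by $D$ times a fixed distribution. Mixing the two gives $(\epsilon_0+s)$-privacy, with residual weight at most $De^{-st}$ at depth $t$. This bound is vacuous at $s=0$, the case that Theorem 3.7 treats in the metric setting. We share with that work the idea of a dominating reference. Borgs et al. (2018) and Liu & Qiu (2026) preserve a mechanism exactly on a subset, but require it to be private between all pairs in the subset. A local Lipschitz bound does not give this for points in different stable regions. Lin et al. (2025) obtain pure versions of PTR by spending additional budget.

**Lipschitz-calibrated noise** for inference is also studied by Tian & Tandon (2024). Smooth sensitivity (Nissim et al., 2007) and its metric version (Liang & Yi, 2024) need no proposal. Their pure guarantees use heavy-tailed noise and a sensitivity bound that depends on the function over its whole domain.

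**Tools** that we borrow include norm-based noise and its Gamma representation (Hardt & Talwar, 2010), input perturbation (Andrés et al., 2013), and the exponential mechanism (McSherry & Talwar, 2007). Confining a density between two multiples of a reference comes from locally private sampling (Husain et al., 2020; Park et al., 2024). In Eq 5 the reference and the width of the band depend on the input, and the level of the band is random.

## B. Proofs

**Proof of Lemma 3.1.** Let ρ be either radius and $h=\|x-x'\|$. For $r\ge h$ we have $\mathcal N(x',r-h)\subseteq\mathcal N(x,r)$. Both defining properties pass to subsets, so $\rho(x')\ge\rho(x)-h$. Exchanging $x$ and $x'$ completes the proof. □

**Proof of Lemma 3.2.** Since $\|Z\|\sim\mathrm{Gamma}(k,1)$, the variable Γ has distribution function $F$. The test passes if $\Theta<\rho_f(x)$ and fails if $\Theta>\rho_f(x)$, and Θ has no atoms. Up to null events, the passing event is therefore

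- $\{\Gamma>t_0,\ V<\rho_f(x)-d\}$ if $\rho_f(x)\le d+1$;
- $\{\Gamma>H^{-1}(\rho_f(x))\}$ if $\rho_f(x)>d+1$.

In both cases it is $\{\Gamma>t(x),\ V<\chi(x)\}$, which has probability $A(x)$. Given $Z=z$, its probability is $\chi(x)\min\{1,e^{\|z\|-t(x)}\}$. Multiplying by $Ce^{-\|z\|}$ gives $\alpha_x$. □

**Proof of Lemma 3.3.** Let ν be the density of $U$. Then
$$g_x(y)=\int\nu(u-x)\,2^{-k}Ce^{-\|y-f(u)\|/2}\,du.$$
This is positive, and $\nu(u-x)\le e^{\|x-x'\|/2}\nu(u-x')$ gives the ratio bound.

Suppose $\rho_f(x)\ge d$, and write $r=\|y-f(x)\|$. When $\|U\|<d$ we have $\|y-f(x+U)\|\le r+\|U\|$. Hence
$$g_x(y)\ge2^{-k}Ce^{-r/2}\,\mathbb E\big[e^{-\|U\|/2}\mathbf 1_{\|U\|<d}\big]=2^{-k-d}Ce^{-r/2}\,\mathbb P(\mathrm{Gamma}(d,1)<d).$$
The median of a Gamma distribution is smaller than its mean (Chen & Rubin, 1986), so the last probability is at least $1/2$. Finally,
$$Ce^{-\max\{r,t_0\}}\le Ce^{-r/2}e^{-t_0/2}=2^{-d-k-4}Ce^{-r/2}\le g_x(y)/8.\qquad\square$$

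**Proof of Theorem 3.4.** If $\rho_f\equiv\infty$, then $f$ is 1-Lipschitz, the test always passes, and both claims are immediate. Assume that $\rho=\rho_f$ is finite.

*Privacy.* Fix an output $y$. Its density under $\mathcal M_2(x)$ is
$$q=\alpha+(1-A)g,\qquad \alpha=\chi\eta,\qquad \eta=Ce^{-\max\{\|y-f(x)\|,t(x)\}}.$$
We regard these as functions of $x$, moving at unit speed along a line segment.

By Lemma 3.1 and $H'\le-1$, both χ and $t$ are 1-Lipschitz. On the open set $\{\rho>0\}$, the map $f$ is locally 1-Lipschitz, and hence so is $\ln\eta$. On the open set $\{\rho<d\}$, α vanishes. Thus $q$ is positive and locally Lipschitz, and it suffices to show $|q'|\le q$ almost everywhere. By Lemma 3.3, $|g'|\le g/2$ almost everywhere.

*Case $\rho<d$.* Here $q=g$ locally, so $|q'|\le q/2$.

*Case $d\le\rho\le d+1$.* Here $t$ takes its maximum value $t_0$, so $t'=0$ wherever the derivative exists. Lemma 3.3 gives $\eta\le g/8$. Integrating this over $y$ gives $1-F(t_0)\le1/8$. Therefore $A\le1/8$, $|A'|\le1/8$ and $|\alpha'|\le\alpha+g/8$. It follows that
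$$|q'|\le\alpha+\frac g8+\frac g8+\frac{(1-A)g}2\le\alpha+(1-A)g=q.$$

*Case $\rho>d+1$.* Here $q=\eta+F(t)g$ locally. Differentiating $H(t)=\rho$ gives
$$|t'|+2\,|(\ln F(t))'|=|\rho'|\le1.$$
So $\ln(F(t)g)$ has derivative at most $\frac12+\frac12$ in absolute value. Since also $|\eta'|\le\eta$, we get $|q'|\le q$.

Integrating $(\ln q)'$ along the segment from $x$ to $x'$ bounds the density ratio by $e^{\|x-x'\|}$. This proves Eq 2.

*Utility.* Under Eq 4 we have $\rho(x)>d+1$, so Step 4 is reached with probability $F(t(x))$. By Eq 3,
$$\rho(x)=H(t(x))\le d+1+t_0+2\ln\frac1{F(t(x))}.$$
Comparing with Eq 4 gives $F(t(x))\le\beta$. □

**Proof of Lemma 3.5.** Let Λ be a maximal subset of $\mathcal X$ with pairwise distances at least $d$. It is countable, and every $x\in\mathcal X$ is at distance less than $d$ from one of its points. Define
$$W(x)=\sum_{z\in\Lambda}e^{-\|x-z\|/4},\qquad G_x=\frac1{W(x)}\sum_{z\in\Lambda}e^{-\|x-z\|/4}P_z.$$
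The open balls of radius $d/2$ in $\mathbb R^d$ about the points of Λ are disjoint. Comparing each summand with an average over its ball,
$$W(x)\le e^{d/8}\,\frac{\int_{\mathbb R^d}e^{-\|u\|/4}du}{\mathrm{vol}\{\|u\|<d/2\}}=e^{d/8}\,\frac{d!\,4^d}{(d/2)^d}\le e^{d/8}8^d.$$
When $x$ moves by $h$, each weight and the normalizer change by a factor of at most $e^{h/4}$. This gives the first claim.

If $\rho_P(x)\ge d$, choose $z\in\Lambda$ with $\|x-z\|<d$. Then $P_z\ge e^{-d}P_x$, so $G_x\ge e^{-5d/4}P_x/W(x)\ge e^{-4d}P_x$. □

**Proof of Lemma 3.6.** Define the masses removed and added by clipping:
$$w(x)=\mathbb E\int(p_x-\xi c_x)_+,\qquad v(x)=\mathbb E\int(\xi l_x-p_x)_+ .$$
We suppress $x$. Since $l\le c$, the median in Eq 5 equals $p-(p-\xi c)_++(\xi l-p)_+$. Hence $b=w-v$.

Using $\int c=e^s$, $\int l=e^{-s}$ and $\mathbb E\xi=\lambda/(1+\lambda)$, we obtain
$$w\ge\mathbb E(1-\xi e^s)_+=\frac a{1+\lambda},\qquad v\le\mathbb E\int\xi l\le\frac{\lambda a}{1+\lambda}.\tag{7}$$
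As $\lambda\le1/24$, this gives $b\ge a/2$.

Let $\Phi(y)=\mathbb P(\xi c(y)<p(y))$. It is zero where $p=0$, and elsewhere it equals $\min\{1,a(p/g)^\lambda\}$. We claim that, almost everywhere,
$$\Phi\le Ka.\tag{8}$$
If $\rho_P(x)\ge d$, this follows from $p\le e^{4d}g$. Otherwise $s<4d$, so $Ka\ge1$.

Thus $b\le w\le\int\Phi p\le Ka$. The total variation distance is $\int(p-q)_+\le w\le Ka$. □

**Proof of Theorem 3.7.** The case $\rho_P\equiv\infty$ is trivial. Otherwise, Lemma 3.6 bounds the error by $Ka(x)=\exp(-\lambda(\rho_P(x)/4-4d))$, which gives Eq 6.

For privacy, fix $x,x'$ and let $h=\|x-x'\|$. Take densities with respect to a measure dominating $P_x,P_{x'},G_x,G_{x'}$. We must show that $q_x\le e^hq_{x'}$ and $b(x)\le e^hb(x')$.

*Case 1: $h\ge\max\{\rho_P(x),\rho_P(x')\}$.* Here $c_x\le e^{s(x)+h/2+s(x')}l_{x'}\le e^hl_{x'}$. Hence
$$q_x\le c_x\,\mathbb E\xi\le e^hl_{x'}\,\mathbb E\xi\le e^hq_{x'}.$$
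By symmetry $q_{x'}\le e^hq_x$, and integrating gives
$$b(x)\le1-e^{-h}(1-b(x')).$$
The right side is at most $e^hb(x')$ provided $b(x')\ge1/(1+e^h)$. This holds because, by Lemma 3.6,
$$b(x')\ge\tfrac12e^{-\lambda h/4}\ge\tfrac12e^{-h/2}\ge\frac1{1+e^h}.$$

*Case 2: $h<\max\{\rho_P(x),\rho_P(x')\}$.* Both points lie in a neighborhood on which $P$ is private. Together with Lemmas 3.1 and 3.5, this shows that each of $p,l,c$ changes by a factor of at most $e^h$, in either direction, between $x$ and $x'$. The median is monotone and homogeneous, so $q_x\le e^hq_{x'}$.

If $e^h\ge4K^2$, Lemmas 3.1 and 3.6 give
$$b(x)\le Ka(x)\le Ke^{\lambda h/4}a(x')\le2Ke^{h/2}b(x')\le e^hb(x').$$

It remains to treat $e^h<4K^2$. Write $a=a(x)$, let Φ be as in Eq 8 for the point $x$, and set
$$J=\mathbb E\int\xi c_x\,\mathbf 1\{\xi c_x<p_x\}.$$
For $u\in[0,1]$ we have $\mathbb E[\xi\mathbf 1_{\xi<u}]=\frac\lambda{1+\lambda}u^{1+\lambda}$. Taking $u=\min\{1,p_x/c_x\}$ and using Eq 8 gives
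$$J\le\lambda\int\Phi p_x\le\lambda Ka.\tag{9}$$
By definition, $w(x)=\int\Phi p_x-J$. Restricting the integral for $w(x')$ to the same set gives
$$w(x')\ge\mathbb E\int(p_{x'}-\xi c_{x'})\mathbf 1\{\xi c_x<p_x\}\ge\int\Phi p_{x'}-e^hJ.$$
With $\zeta=e^hp_{x'}-p_x$, it follows that
$$e^hw(x')-w(x)\ge\int\Phi\zeta-(e^{2h}-1)J.\tag{10}$$

We have $0\le\zeta\le(e^{2h}-1)p_x$ and $\int\zeta=e^h-1$. The inequality $u^{-\lambda}\ge1-\lambda\ln u\ge1-\lambda u$ shows that $\Phi\ge a(1-\lambda g_x/p_x)$ wherever $p_x>0$. Therefore
$$\int\Phi\zeta\ge a(e^h-1)-\lambda a(e^{2h}-1).\tag{11}$$

For the added mass, note that
$$e^h(\xi l_{x'}-p_{x'})_+\le(e^{2h}\xi l_x-p_x)_+\le(\xi l_x-p_x)_++(e^{2h}-1)\xi l_x.$$
By Eq 7 this gives
$$e^hv(x')-v(x)\le\lambda a(e^{2h}-1).\tag{12}$$

Combining Eqs 9–12 with $b=w-v$,
$$e^hb(x')-b(x)\ge a(e^h-1)\big[1-\lambda(e^h+1)(K+2)\big].$$
The bracket is positive. Indeed $K\ge1$, $K^3=\sqrt{d+1}$ and $\ln(d+1)\le d/\sqrt{d+1}$, so
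$$\lambda(e^h+1)(K+2)\le15\lambda K^3\le\tfrac{15}{24}.\qquad\square$$

**Proof of Theorem 4.1.** In our units, Eq 1 applies to inputs at distance at most ε. Choose $\eta>0$ small enough that $\epsilon\lceil(2m+\eta)/\epsilon\rceil\le2m+\epsilon$. Put $B=2\ln(1/\beta)$ and
$$f(x)=\frac B\eta\sum_{i=1}^d2^{i-1}\big((x_i)_+-(x_i-\eta)_+\big).$$
Consider the $2^d$ points of $\{-m,m+\eta\}^d$. The network is constant within radius $m$ of each, and its values at these points are distinct multiples of $B$. The open intervals of radius $B/2$ about these values are disjoint, and $\mathbb P(|Z|\ge B/2)=\beta$. So at each point, the mechanism gives that point's interval probability at least $1-2\beta\ge1/2$.

Any two of the points are at distance $2m+\eta$. Chaining Eq 1 along segments shows that, at a fixed point, each of the other $2^d-1$ intervals has probability at least $\frac12e^{-2m-\epsilon}$. Their total probability is at most $2\beta$, which proves the claim. □

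**Proof of Theorem 4.2.** *Sketch:* We construct an encoder on a long cylinder, with many tight privacy constraints and disjoint output sets on the two halves. A private mechanism must have constant error in the middle. The tight constraints allow the error to grow by a factor of only $O(d)$ over a distance of order $d$.

If $d<270$, the claimed bound is $O(c\ln(1/\beta))$. In our units, metric privacy implies Eq 1 with $\epsilon=1$ and $\delta=0$. Theorem 4.1 and $\rho_P\ge\rho_f$ then give the claim for small enough $c$. So assume $d\ge270$, and set $n=\lfloor d/90\rfloor\ge3$ and $M=2^n$.

*The distributions.* Let $Y=\{0,\dots,M\}^2$, with Hamming distance $d_H$. Define numbers $\ell_{j,\tau}$ by the following table.

| $6\ell_{j,\tau}$ | $j=0$ | $j=1$ | $j=2$ |
|---|---|---|---|
| $\tau=0$ | $1$ | $2/M$ | $1/M^2$ |
| $\tau=1$ | $2$ | $1/M$ | $2/M^2$ |

For $v\in Y$ and $\tau\in\{0,1\}$, let $\pi_{v,\tau}(y)=\ell_{d_H(v,y),\tau}$. There are $1,2M,M^2$ points at distances $0,1,2$ from $v$. These three classes have masses $(\frac16,\frac23,\frac16)$ when $\tau=0$ and $(\frac13,\frac13,\frac13)$ when $\tau=1$. In particular, each $\pi_{v,\tau}$ is a distribution on $Y$.

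*The domain.* For a pair σ of maps $\sigma_1,\sigma_2:\{0,\dots,M\}\to\{0,1\}$, put
$$\psi_\sigma(v,\tau)=\ln\ell_{\sigma_1(v_1)+\sigma_2(v_2),\,\tau}.$$
Say that σ *covers* $(u,v,y)\in Y^3$ if $\sigma_i(u_i)=\mathbf 1_{u_i\ne y_i}$ and $\sigma_i(v_i)=\mathbf 1_{v_i\ne y_i}$ for $i=1,2$. A uniformly random σ covers a given triple with probability at least $1/16$. Since $d-1\ge96\ln(M+1)$, we have $(M+1)^6(15/16)^{d-1}<1$. Hence some $d-1$ choices of σ together cover all triples. Let $\psi(v,\tau)\in\mathbb R^{d-1}$ list the corresponding coordinates.

A coordinate that covers $(u,v,y)$ shows that
$$|\ln\pi_{u,\tau}(y)-\ln\pi_{v,\tau'}(y)|\le\|\psi(u,\tau)-\psi(v,\tau')\|_\infty.\tag{13}$$
In particular ψ is injective. In the table, entries in the same column differ by a factor of 2, and entries in different rows and adjacent columns differ by a factor of $M$. Hence
$$\|\psi(v,0)-\psi(v,1)\|_\infty=\ln2,\qquad\|\psi(u,0)-\psi(v,1)\|_\infty\le\ln M\ \text{ if }d_H(u,v)=1.\tag{14}$$

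Let $\mathcal X$ consist of the points $(i\ln2,\psi(v,\tau))$ with $i\in\mathbb Z$. At such a point, $P$ is $\pi_{v,\tau}$ placed on $Y\times\{+\}$ if $i\ge0$, and on $Y\times\{-\}$ if $i<0$. By Eq 13, its stable radius there is at least $|i|\ln2$.

*The constraints.* Suppose a metrically private mechanism has margin $m>0$ at error β. Write $Q_{i,v,\tau}$ for its output laws. Let $r_{j,\tau}(i)$ be the average of $Q_{i,v,\tau}(\{(y,+)\})/\ell_{j,\tau}$ over all pairs $(v,y)$ with $d_H(v,y)=j$. Let $z_\tau(i)$ be the average over $v$ of the mass that $Q_{i,v,\tau}$ puts outside $Y\times\{+\}$.

Privacy and the first part of Eq 14 give
$$z_1(i)\le2z_0(i),\qquad r_{j,1}(i')\le r_{j,0}(i)\quad\text{for }j\in\{0,2\},\ |i-i'|\le1.\tag{15}$$
The second part, together with $n\ln2=\ln M$, gives
$$r_{1,0}(i)\ge r_{0,1}(i+n),\qquad r_{1,1}(i)\le r_{2,0}(i+n).\tag{16}$$

To see the first inequality in Eq 16, take $d_H(v,y)=1$ and compare the probabilities of $(y,+)$ at the inputs $(i,v,0)$ and $(i+n,y,1)$. Use $\ell_{0,1}=M\ell_{1,0}$ and average over $(v,y)$.

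To see the second, take a uniform triple with $d_H(y,v)=d_H(v,u)=1$ and $d_H(y,u)=2$. Compare the probabilities of $(y,+)$ at $(i,v,1)$ and $(i+n,u,0)$, and use $\ell_{1,1}=M\ell_{2,0}$. The pairs $(v,y)$ and $(u,y)$ are uniform among pairs at distances 1 and 2, so averaging gives the inequality.

*Slow growth of the error.* Total mass one gives, at every $i$,
$$r_{0,0}+4r_{1,0}+r_{2,0}+6z_0=6,\qquad r_{0,1}+r_{1,1}+r_{2,1}+3z_1=3.$$
For $j\in\{0,2\}$ let $\gamma_j=r_{j,0}-r_{j,1}$, which is nonnegative by Eq 15. Define
$$E(i)=\max\{0,\ 1-r_{0,1}(i),\ r_{2,0}(i)-1\}.$$
Subtract the two mass identities, and apply $z_1\le2z_0$ and then Eq 16:
$$\gamma_0(i)+\gamma_2(i)\le4(1-r_{1,0}(i))+(r_{1,1}(i)-1)\le5E(i+n).$$
Eq 15 also gives
$$r_{0,1}(i)=r_{0,0}(i)-\gamma_0(i)\ge r_{0,1}(i+1)-\gamma_0(i),$$
$$r_{2,0}(i)=r_{2,1}(i)+\gamma_2(i)\le r_{2,0}(i+1)+\gamma_2(i).$$
Therefore, for all $i\in\mathbb Z$,
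$$E(i)\le E(i+1)+5E(i+n).\tag{17}$$
Let $\bar E(i)=\sup_{i'\ge i}E(i')$. Summing at most $n$ consecutive instances of Eq 17 yields $\bar E(i-n)\le(5n+1)\bar E(i)$.

Put $\kappa=\lceil m/(n\ln2)\rceil$. Inputs with $i\ge\kappa n$ have stable radius at least $m$. At these inputs, accuracy gives $r_{0,1}(i)\ge1-3\beta$ and $r_{2,0}(i)\le1+6\beta$. Thus $\bar E(\kappa n)\le6\beta$, and
$$E(n)\le\omega:=6\beta(5n+1)^{\kappa-1}.$$

*The middle of the cylinder.* By Eq 16, the average over $v$ of $Q_{0,v,0}(Y\times\{+\})$ is at least $\frac23r_{1,0}(0)\ge\frac23(1-\omega)$. Replacing $i$ by $-i$ and $+$ by $-$ throughout gives the same bound for $Y\times\{-\}$. These two sets are disjoint, so $\omega\ge1/4$.

Since $\beta\le1/100$, this forces $\kappa\ge2$, and
$$m>(\kappa-1)\,n\ln2\ \ge\ n\ln2\cdot\max\Big\{1,\frac{\ln(1/(24\beta))}{\ln(5n+1)}\Big\}.$$
Finally, $n\ge d/180$, $5n+1\le d+1$ and $\ln(1/(24\beta))\ge0.3\ln(1/\beta)$. This proves the theorem. □

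## C. Discussion

**How should β be selected?** Neither mechanism takes β as an input, and their utility bounds hold for all β at once. The parameters ε, $R$ and Δ must be chosen independently of the private input.

**What happens at unstable inputs?** Mechanism $\mathcal M_2$ falls back to input perturbation and still returns an encoding. Mechanism $\mathcal M_3$ may abstain. Both satisfy Eq 2 there.

**Limitations:**

1. Pure privacy requires a margin linear in $d$. If a large additive term is acceptable, $\mathcal M_1$ can have the smaller margin.
2. The analysis assumes exact arithmetic, and that the server cannot observe which branch ran, for example through timing.
3. We give no efficient sampler for $\mathcal M_3$, and its constants are not optimized.
4. Theorem 4.2 concerns Eq 2, and for large $d$ it uses a discrete domain and a non-Laplace encoder. We do not know whether margin $O(d+\log(1/\beta))$ is attainable for Laplace noise on all of $\mathbb R^d$ when $k\gg d$, or for general encoders under Eq 1 alone.
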